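# THE CONVEX LEAST SQUARES ESTIMATOR PENALIZES ITSELF AT THE BOUNDARY OF A BALL FROM DIMENSION FOUR ON

Claude

*Autonomous unpublished manuscript*

**Abstract:** Balabdaoui (2007) showed that the derivative of the Least Squares estimator of a convex density, although unbounded in probability at the origin, is consistent at distance $n^{-\alpha}$ from it when $\alpha<1/3$. We study the corresponding question for convex regression on the unit ball of $\mathbb R^d$. The regression function is $C^2$ and strongly convex, the design density is bounded above and below, and the errors are sub-Gaussian. The norm of the gradient error is averaged over the sphere of radius $1-n^{-\alpha}$.

Counting observations suggests the critical exponent $2/(d+5)$, and we prove that this is correct for $d=2$. For every $d\ge4$ it is wrong: the error tends to $0$ if $\alpha<2/(d+1)$, and to infinity if $\alpha>2/(d+1)$. The gradient thus stays consistent almost up to the boundary of the convex hull of the design. The reason is that overfitting at the extreme design points acts as a penalty, which suppresses overfitting further inside. For $d=3$ we obtain only consistency for $\alpha<1/4$ and divergence for $\alpha>1/2$.

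**Key words and phrases:** Boundary layer, Convex regression, Inconsistency at the boundary, Least Squares estimation, Penalization, Phase transition.

## 1 Introduction

Suppose that we want to estimate the marginal costs of firms that produce $d$ goods, knowing only that the cost function $f_0$ is convex. We observe

$$Y_i=f_0(X_i)+\epsilon_i,\qquad i=1,\dots,n,$$

and read the marginal costs off the gradient of the convex Least Squares estimator (LSE) $\hat f_n$. Seijo and Sen (2011) and Lim and Glynn (2012) proved consistency of the LSE on compact subsets of the interior of the domain. At the boundary it is inconsistent and its slopes are unbounded in probability. This was shown by Ghosal and Sen (2017) for $d=1$, and by Liao, Dai, Lim and Kuosmanen (2024) at a corner of the cube. How close to the boundary can the estimated gradient be trusted?

For densities on the half-line, two remedies are well known. Woodroofe and Sun (1993) penalized the value of a monotone density at $0$, while Kulikov and Lopuhaä (2006) evaluated the unpenalized estimator at $n^{-\alpha}$. Balabdaoui (2007) carried the second approach over to convex densities and obtained a consistent derivative for $\alpha<1/3$. She also asked how large a penalty would have to be to achieve the same effect.

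The exponent $1/3$ has a simple explanation, which seems to apply in every dimension. A cap of height $h$ of the unit ball contains about $nh^{(d+1)/2}$ design points. Changing the slope of $f_0$ by one unit on this cap changes its values by about $h$. The noise is able to imitate such a change when $nh^{(d+5)/2}\le1$. One therefore expects wild gradients within distance

$$n^{-2/(d+5)} \tag{1.1}$$

of the boundary. We show that (1.1) gives the right exponent for $d=2$ and the wrong one for every $d\ge4$. In those dimensions the gradient, with its error averaged over spheres, is consistent down to distance $n^{-2/(d+1)+o(1)}$. This is the depth at which the convex hull of the design begins (Bárány and Larman (1988)). The unpenalized LSE behaves as if a penalty of the Woodroofe–Sun type had been imposed on it.

Most of the multivariate theory concerns global risk. Han and Wellner (2016) found that a smooth boundary slows the minimax squared $L_2$ risk to $n^{-2/(d+1)}$. Kur, Dagan and Rakhlin (2019) and Kur, Gao, Guntuboyina and Sen (2020) studied the optimality of Least Squares on balls and on polytopes. The preprints arXiv:2612.35456 and arXiv:2612.45956 treat its risk and bias, and arXiv:2612.09358 derives sup-norm rates for Least Squares estimators from local perturbations. To our knowledge, the width of the boundary layer has not been determined for any $d\ge2$, and the self-penalization has not been noticed.

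Section 2 describes the overfitting at the extreme design points. Section 3 introduces our perturbation functions and explains informally why dimension four is a turning point. The main result is stated in Section 4, discussed in Section 5 and proved in Section 6.

We make the following assumptions throughout, with $d\ge2$ fixed and $B$ the closed unit ball of $\mathbb R^d$.

(i) The $X_i$ are i.i.d., and their law $P$ has a density on $B$ that is bounded away from $0$ and $\infty$.

(ii) The $\epsilon_i$ are i.i.d., independent of the design, centered, sub-Gaussian and of positive variance.

(iii) The function $f_0$ does not depend on $n$, belongs to $C^2(B)$, and has a positive definite Hessian on $B$.

## 2 Inconsistency at the extreme design points

Let $\hat f_n$ be *any* finite convex function on $B$ that minimizes $\sum_i(Y_i-f(X_i))^2$, and let $\nabla\hat f_n$ be any measurable choice of its subgradients in the interior of $B$. A statement holds *with high probability* if there are events of probability tending to one on which it holds for all such choices. We write

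$$e=\hat f_n-f_0,\qquad e_i=e(X_i),\qquad L=\log n,\qquad \eta=n^{-2/(d+1)} .$$

The positive constants $c,C$ may change from line to line. They may depend on the model and on exponents that have been fixed, such as $\alpha$, but never on $n$, on $\hat f_n$, or on the points and scales considered. We always take $n$ large.

Let $\mathbb S$ be the unit sphere and $\sigma$ its uniform probability measure. Put $\zeta(x)=1-|x|^2$, which lies between the distance of $x$ to $\mathbb S$ and twice that distance. For $\nu\in\mathbb S$,

$$\zeta\Big(\frac{x+y}2\Big)=\frac{\zeta(x)+\zeta(y)}2+\frac{|x-y|^2}4,\qquad 2(1-x\cdot\nu)=\zeta(x)+|x-\nu|^2. \tag{2.1}$$

We use the caps and truncated caps

$$K(\nu,h)=\{x\in B:1-x\cdot\nu\le h\},\qquad K(\nu,h;s)=K(\nu,h)\cap\{\zeta\ge s\}.$$

Both are convex, and the volume of $K(\nu,h)$ is of order $h^{(d+1)/2}$ for $h\le1$.

Call a function $\phi$ *admissible* if $\hat f_n-\phi$ is convex on $B$. Then $\hat f_n-\lambda\phi$ is convex for $0\le\lambda\le1$. Differentiating the sum of squares at $\lambda=0$ gives

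$$\sum_i\phi(X_i)e_i\le\sum_i\phi(X_i)\epsilon_i . \tag{2.2}$$

**Proposition 2.1** *With high probability, for all $\nu\in\mathbb S$ and $L^3\sqrt\eta\le R\le1$, at least $c\,n\eta R^{d-1}$ design points satisfy*

$$|X_i-\nu|\le R,\qquad \eta\le\zeta(X_i)\le2\eta,\qquad e_i\ge c .$$

We refer to these points as *spikes*.

**Proof.** Fix a maximal $4\sqrt\eta$-separated set $\{\nu_j\}\subset\mathbb S$. The caps $K(\nu_j,\eta)$ are disjoint and have volume of order $1/n$. Call such a cap good if it contains exactly one design point $X_i$, and this point is interior to the cap with $\zeta(X_i)\ge\eta$ and $\epsilon_i\ge c$. In that case (2.2) with $\phi(x)=-(x\cdot\nu_j-1+\eta)_+$ gives $e_i\ge\epsilon_i\ge c$.

If the sample size is Poisson with mean $n$, the caps are good independently, each with probability bounded away from $0$. The ball $\{|x-\nu|\le R/2\}$ contains at least $c(R/\sqrt\eta)^{d-1}=c\,n\eta R^{d-1}\ge cL^3$ of them. By Chernoff's bound, a fixed fraction of these is good, except with probability $\exp(-cL^3)$. Take a union bound over a grid of $n^C$ pairs $(\nu,R)$. Conditioning the sample size to equal $n$ multiplies the failure probability by at most $C\sqrt n$. $\square$

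## 3 Local behavior of $\hat f_n$

### 3.1 Perturbation functions

Let $\ell_i$ be a supporting affine function of $\hat f_n$ at $X_i$. For $U\subset B$ and $t>0$, define

$$\phi_U=\min\Big\{t,\ \hat f_n-\max_{i:X_i\notin U}\ell_i\Big\}, \tag{3.1}$$

where an empty maximum is $-\infty$. This function is admissible, takes values in $[0,t]$, and vanishes at the design points outside $U$. It takes the place of the triangular perturbations used in one dimension.

Near $\mathbb S$, the function $\phi_U$ inherits the roughness of $\hat f_n$. To repair this we choose a smooth convex function $q$ and put

$$\phi=\min\{\phi_U,-q\}. \tag{3.2}$$

This is again admissible, because $\hat f_n-\phi=\max\{\hat f_n-\phi_U,\hat f_n+q\}$. Its negative part is $q_+$. We will arrange that $\phi=-q$ in the part of $U$ closest to the sphere.

To construct $q$, fix a smooth $\chi:\mathbb R^d\to[0,1]$ with $\chi(x)=1$ for $|x|\le1$ and $\chi(x)=0$ for $|x|\ge2$. Write $\chi_R(x)=\chi((x-\nu)/R)$. Since $-\zeta$ has Hessian $2I$, it stays convex when a small multiple of $R^2\chi_R$, of either sign, is added to it.

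### 3.2 The role of the spikes

This subsection is heuristic and is not used in the proofs. If $\phi\ge0$ is smooth near the sphere, the spikes contribute at least of order $n\eta\int\phi\,d\sigma$ to the left side of (2.2). A penalty proportional to $n\eta\int f\,d\sigma$, added to the sum of squares, would contribute in the same way.

Suppose that $\hat f_n$ bends upwards in the normal direction, within a cap that contains $N$ design points. We can flatten the bend and carry all the spikes of the cap down with it. The gain is proportional to their number, which is of order $N^{1-2/(d+1)}$. The loss is the correlation of the noise with a Lipschitz convex function. Up to logarithms, this is at most $N^{1/2}$ for $d\le4$ and $N^{1-2/d}$ for $d\ge4$. The gain has the larger exponent exactly when $d\ge4$, and then the bend cannot occur.

There are two difficulties. The perturbation must move the spikes without depending on their fine structure. Also, its side effects can only be controlled through pointwise bounds on $e$ that hold up to the boundary.

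## 4 Consistency near the boundary and critical exponents

For $0<z\le1$, define the mean errors at distance $z$ from the boundary,

$$E_n(z)=\int_{\mathbb S}\big|(\nabla\hat f_n-\nabla f_0)((1-z)\nu)\big|\,d\sigma(\nu),\qquad V_n(z)=\int_{\mathbb S}\big|(\hat f_n-f_0)((1-z)\nu)\big|\,d\sigma(\nu).$$

**Theorem 4.1** *Assume (i)–(iii) and let $\alpha>0$. The following limits hold in probability, for every version of the LSE and of its subgradients.*

1. *Let $d\ge4$. Then*

$$\sup_{n^{-\alpha}\le z\le1}E_n(z)\to0\ \text{ if }\alpha<\frac2{d+1},\qquad E_n(n^{-\alpha})\to\infty\ \text{ if }\alpha>\frac2{d+1}.$$

2. *Let $d=2$. If $\alpha<2/7$, then $\sup_{|x|\le1-n^{-\alpha}}|\nabla\hat f_n(x)-\nabla f_0(x)|\to0$. If $\alpha>2/7$, then $E_n(n^{-\alpha})\to\infty$.*

3. *Let $d=3$. The uniform convergence in part 2 holds for $\alpha<1/4$, and $E_n(n^{-\alpha})\to\infty$ for $\alpha>1/2$.*

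For $d\ge4$, the error in the function values also changes abruptly at the critical exponent. We derive this from the proof of the theorem, at the end of Section 6.

**Corollary 4.1** *Assume (i)–(iii) and let $d\ge4$. With high probability,*

$$V_n(n^{-\alpha})\le(\log n)^C\,n^{-1/(d+1)}\ \text{ if }0<\alpha<\frac2{d+1},\qquad V_n(n^{-\alpha})\ge(\log n)^{-C}\ \text{ if }\alpha>\frac2{d+1}.$$

For comparison, the average of the noise over a cap of height $n^{-\alpha}$ has size $n^{-1/2+\alpha(d+1)/4}$. This exponent tends to $0$ as $\alpha$ increases to $2/(d+1)$, whereas the exponent in the corollary stays at $-1/(d+1)$.

## 5 Conclusions and open questions

In the plane, the boundary layer has the width (1.1) that the univariate result of Balabdaoui (2007) suggests. From dimension four on, her question about the size of the penalty meets a new effect. The design produces its own penalty on the boundary values, and this penalty stabilizes the mean gradient at every polynomial scale above $\eta$.

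This is a form of superefficiency, so it matters that $f_0$ is fixed and smooth. Under Gaussian errors, adding $(x\cdot\nu-1+2n^{-\alpha})_+$ to $f_0$ changes the gradient at $(1-n^{-\alpha})\nu$ by one unit, at a Kullback–Leibler cost $O(n^{1-\alpha(d+5)/2})$. For $\alpha>2/(d+5)$ no method can detect this change. In that range the LSE succeeds by extrapolating from the interior, as Balabdaoui's modified estimator does by construction.

Three questions remain open. We have not located the threshold for $d=3$, where the two exponents of Subsection 3.2 coincide. We do not know whether the average over the sphere in part 1 can be replaced by a supremum. Finally, our proof covers balls, and ellipsoids by affine invariance, but uses symmetry in Lemma 6.2. We expect the same result for all smooth bodies of positive curvature.

## 6 Proof of Theorem 4.1

### 6.1 Uniform bounds on the error

We use the following parameters.

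| | $\theta$ | $\gamma$ | $r$ | $b$ |
|---|---|---|---|---|
| $d=2$ | $1/2$ | $2/5$ | $n^{-1/6}$ | $n^{-2/7}$ |
| $d\ge3$ | $2/(d+1)$ | $1/d$ | $n^{-1/(2d+1)}$ | $n^{-1/(d+1)}$ |

They satisfy $\gamma\le1-\theta\le\theta(d+1)/2\le1$. Each of $\eta,r^2,b,r$ is smaller than the next by a power of $n$. Put

$$\psi(z)=r^2+(nz)^{-\gamma}+\big(nz^{(d+1)/2}\big)^{-\theta}.$$

The three terms are the solutions $a$ of $a(nv)^\theta=1$ for

$$v=a^{d/2},\qquad v=za^{(d-1)/2},\qquad v=z^{(d+1)/2}, \tag{6.1}$$

respectively. The function $\psi$ decreases and $z\psi(z)$ increases. The last two terms both equal $b$ at $z=b$, and $(nr)^{-\gamma}=r^2$. In particular $\psi(b)\le3b$ and $\psi(r)\le3r^2$.

Let $H$ be the convex hull of the design points.

**Proposition 6.1** *There is a sequence $z_1=\eta L^{C}$ such that, with high probability, $H\supset\{\zeta\ge z_1\}$ and*

$$e\ge-L^Cr^2\ \text{ on }B,\qquad e\le L^C\psi(\zeta\vee z_1)\ \text{ on }H .$$

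We first bound the noise. Write $|D|$ for the volume of a set $D$ and $\#D$ for the number of design points in it. Given $\nu$, put $\xi'=\xi-(\xi\cdot\nu)\nu$ and

$$\|\xi\|_{\nu,h}=|\xi\cdot\nu|/h+|\xi'|/\sqrt h .$$

**Lemma 6.1** *With high probability, $\max_i|\epsilon_i|\le L$, $\sum_i\epsilon_i^2\le Cn$, and the following hold.*

*(a) For every convex $D\subset B$ and every convex $f:D\to[-1,1]$,*

$$|\#D-nP(D)|+\Big|\sum_{X_i\in D}\epsilon_if(X_i)\Big|\le L^C(1+n|D|)^{1-\theta}.$$

*(b) Let $d\ge4$. For all $\nu\in\mathbb S$, $\eta\le h\le1$, $s\ge0$, and every convex $f:K(\nu,h;s)\to[-1,1]$ that is 1-Lipschitz for $\|\cdot\|_{\nu,h}$,*

$$\Big|\sum_{X_i\in K(\nu,h;s)}\epsilon_if(X_i)\Big|\le L^C\big(nh^{(d+1)/2}\big)^{1-2/d}.$$

**Proof.** The first two assertions are standard. We use two results of Bronshtein (1976); see van der Vaart and Wellner (1996), Corollaries 2.7.9 and 2.7.10. The convex subsets of a fixed cube are covered by $\exp(C\delta^{-(d-1)/2})$ brackets of volume $\delta$. The convex functions on it with given bounds on their size and Lipschitz constant have a uniform $\delta$-net of cardinality $\exp(C\delta^{-d/2})$.

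(a) Since $f=1-\int_{-1}^11\{f\le u\}\,du$, it suffices to treat $f=1$. This reduction to convex sets is also used by Kur, Dagan and Rakhlin (2019). By John's theorem and rounding, there is a deterministic family of $n^C$ boxes such that each $D$ lies in one of them, $Q$, with $N:=1+n|Q|\le C(1+n|D|)$.

Chain $1_D$ along brackets of volume $\delta_j|Q|$, where $\delta_j=2^{-j}$, $0\le j\le J$, and $\delta_J\asymp N^{-2/(d+1)}$. Apply Bernstein's inequality and a union bound over all boxes, levels and pairs of brackets. With high probability, every link at level $j$ contributes at most

$$C\big(\sqrt{N\delta_jx_j}+x_j\big),\qquad x_j=C\delta_j^{-(d-1)/2}+L^2,$$

both to the centered count and to the sum of the errors. The remainder is bounded by the sum of $1+|\epsilon_i|$ over the difference set of the last bracket. By the same argument this is at most $C(N\delta_J+x_J)$. The total is at most $L^CN^{1-\theta}$.

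(b) Condition on a design that satisfies the counting bound in (a). The truncated caps form a VC class, so they cut out at most $n^C$ subsets of the design. The subset cut out by $K(\nu,h;s)$ has at most $N=L^Cnh^{(d+1)/2}$ points. Rounding $(\nu,h)$ to a grid of $n^C$ values changes the norm by at most a factor $2$. The function $f$ extends to a convex function on $\mathbb R^d$ with the same Lipschitz constant, and the cap has bounded diameter in the norm.

Chain along uniform $\delta_j$-nets, down to $\delta_J\asymp N^{-2/d}$. By the sub-Gaussian tail bound and a union bound, every link contributes at most $C\delta_j\{N(\delta_j^{-d/2}+L^2)\}^{1/2}$. The remainder is at most $CLN\delta_J$. For $d\ge4$ the total is at most $L^CN^{1-2/d}$. $\square$

From now on we work on the events of Proposition 2.1 and Lemma 6.1. Fix $z_1=\eta L^C$ so large that, for every convex $D\subset B$,

$$\#D\le Cn\big(|D|+z_1^{(d+1)/2}\big),\qquad\text{and}\qquad \#D\ge cn|D|\ \text{ if }|D|\ge z_1^{(d+1)/2}/L .$$

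Every cap of height $z_1/2$ then contains a design point, so $H\supset\{\zeta\ge z_1\}$.

For $z_1\le z\le R^2$, the set $\{x\in B:|x-\nu|\le2R,\ \zeta(x)\le z\}$ is covered by $C(R/\sqrt z)^{d-1}$ caps of height $Cz$. It therefore contains at most $CnzR^{d-1}$ design points. If $\Psi>0$ decreases and $z\Psi(z)$ increases, summation over dyadic layers gives

$$\sum_{|X_i-\nu|\le2R,\ \zeta(X_i)\le z}\Psi(\zeta(X_i)\vee z_1)\le CL\,nR^{d-1}z\Psi(z),\qquad z_1\le z\le R^2. \tag{6.2}$$

**Proof of Proposition 6.1.** As in proofs of the maximum principle, we lower a barrier until it touches $e$. We then perturb near the contact point; compare the univariate argument of Dümbgen, Freitag and Jongbloed (2004). Let $M\ge1$ be the smallest number such that $e\le\Psi(\zeta\vee z_1)$ on $H$, where

$$\Psi(z)=M^2\Big\{r^2+(nz/M)^{-\gamma}+\big(nz^{(d+1)/2}\big)^{-\theta}\Big\}.$$

Then $\Psi$ decreases, $z\Psi(z)$ increases, and $\Psi(Mr)\le3M^2r^2$. Let $m=\sup_B(-e)_+$. We must show that $M\le L^C$ and $m\le L^Cr^2$.

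**A. A crude bound.** Taking $\phi=e$ in (2.2) gives $\sum e_i^2\le\sum\epsilon_i^2$, so $\sum\hat f_n(X_i)^2\le Cn$. For $|x|\le1/2$, we have $\hat f_n\ge\hat f_n(x)$ on a half-space through $x$, which contains at least $cn$ design points. Thus $\hat f_n\le C$ on $B/2$. For any $y\in B$, convexity gives $\hat f_n\le(\hat f_n(y)+C)/2$ on $y/2+B/4$, which also contains $cn$ design points. Hence $m\le C$.

**B. The bound from below.** We claim that

$$m\le\max\{M^2r^2/L,\ L^Cr^2\}. \tag{6.3}$$

Suppose that $m>M^2r^2/L$. Choose $x_0$ with $e(x_0)\le-7m/8$, let $\ell$ be the tangent plane of $f_0$ at $x_0$, and put $v=\hat f_n-\ell$. By (iii),

$$c|x-x_0|^2\le v(x)-e(x)\le C|x-x_0|^2 .$$

Within distance $C\sqrt m$ of $x_0$ there is a ball of radius $c\sqrt m$ on which $\zeta\ge c\sqrt m\ge cMr/\sqrt L$. This ball lies in $H$, and on it $v\le C\sqrt L\,M^2r^2+Cm\le CL^{3/2}m$. Shrinking it towards $x_0$ by a factor $cL^{-3/2}$ gives a ball on which $v\le-3m/4$.

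The convex set $D=\{v\le-m/2\}$ has diameter at most $C\sqrt m$, and $e\le-m/2$ on it. The function $\phi=\min\{0,v+m/2\}$ is admissible and vanishes outside $D$. On $D$ it is convex and bounded by $m/2$ in absolute value. So (2.2) and Lemma 6.1(a) give

$$L^{-C}m^2\,nm^{d/2}\le L^Cm\,(nm^{d/2})^{1-\theta}.$$

By (6.1) this means $m\le L^Cr^2$, which proves (6.3).

**C. Localization at a contact point.** We may assume that $M$ exceeds a large fixed power of $L$. There is then a point $x_0\in H$ with

$$e(x_0)=a:=\Psi(z_0),\qquad z_0=\zeta(x_0)\vee z_1,$$

and $m\le a/L$ by (6.3). We select a set $G$ on which $e\ge3a/4$.

If $z_0=z_1$, then $a\ge M^2L^{-C}$ is large. Some design point satisfies $\hat f_n(X_j)\ge\hat f_n(x_0)$, and so $e_j\ge a-C\ge3a/4$. We put $G=\{X_j\}$ and rename this point $x_0$, keeping $a$ and $z_0$.

If $z_0>z_1$, write $x_0=|x_0|\nu$ with $\nu\in\mathbb S$, and consider the cylinder

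$$\big\{x_0+\xi:\ |\xi\cdot\nu|\le c(z_0\wedge\sqrt a),\ |\xi'|\le c\sqrt{z_0\wedge a}\big\}.$$

On it, $z_0/2\le\zeta\le2z_0$ and $e(x_0+\xi)\ge a+(\nabla\hat f_n-\nabla f_0)(x_0)\cdot\xi-C|\xi|^2$. Let $G$ be a half of the cylinder on which the linear term is nonnegative. Then $e\ge3a/4$ on $G$. Since $a\ge r^2\ge z_1$, we also have

$$\#G\ge cN,\qquad N:=n(z_0\wedge\sqrt a)(z_0\wedge a)^{(d-1)/2},\qquad aN^\theta\ge M^2. \tag{6.4}$$

The last inequality holds because $N/n$ has one of the three forms in (6.1), and $a\ge M^2\psi(z_0)$.

In both cases, let $x\in G$ be a design point and suppose that $\ell_i(x)>f_0(x)+a/2$. The midpoint $p=(x+X_i)/2$ lies in $H$, and $z_p:=\zeta(p)\vee z_1\ge z_0/4$. By strong convexity of $f_0$,

$$a/8+c|x-X_i|^2\le\ell_i(p)-f_0(p)\le\Psi(z_p)\le4a .$$

Hence $|x-X_i|^2\le Ca$ and $\Psi(z_p)\ge a/8$.

We deduce that $z_p\le Cz_0$. If $M^2r^2\le a/16$, this follows from $\Psi(z)\le a/16+(z_0/z)^\gamma a$ for $z\ge z_0$. Otherwise the inequality $a\ge M^2r^2(Mr/z_0)^\gamma$ gives $\sqrt a\le4Mr\le Cz_0$. In particular $z_0>z_1$, and $\zeta(p)\le\zeta(x)+|x-X_i|\le Cz_0$.

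By (2.1), $X_i$ therefore belongs to

$$U=\{y\in B:\ |y-x_0|^2\le C(a\wedge z_0),\ \zeta(y)\le Cz_0\}.$$

With this $U$ and $t=a/4$ in (3.1), it follows that $\phi_U=a/4$ at all design points of $G$.

**D. The bound from above.**

<u>Case 1</u>: $z_0=z_1$. The set $U$ lies in a cap of height $Cz_1$, so $\#U\le L^C$. Inequality (2.2) for $\phi_U$ gives $a^2\le L^Ca(m+L)$. Hence $a\le L^C$ and $M\le L^C$.

<u>Case 2</u>: $z_0\ge C_1\sqrt a$, with $C_1$ large. Then $U$ lies in a ball $D$ of radius $C\sqrt a$ on which $\zeta\ge z_0/2$. Let $\ell$ be the tangent plane of $f_0$ at $x_0$. On $D\cap H$, the function $\phi_U$ is the difference of the convex functions $\hat f_n-\ell$ and $\hat f_n-\phi_U-\ell$, both bounded by $Ca$. Thus (2.2) and Lemma 6.1(a) give

$$ca^2N-CamN\le L^CaN^{1-\theta},$$

and $M\le L^C$ by (6.4).

<u>Case 3</u>: $z_1<z_0<C_1\sqrt a$. Take $R^2=C(a\wedge z_0)\ge z_1$ so that $U\subset\{|x-\nu|\le R\}\cap K(\nu,Cz_0)$. Note that $N\asymp nz_0R^{d-1}$. Use (3.2) with the convex function

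$$q=\frac a{z_0}\big(L^{-2}R^2\chi_R-\zeta\big).$$

We still have $\phi=a/4$ at the design points of $G$. Also $q_+\le CaL^{-2}$, and $q_+$ vanishes outside $\{|x-\nu|\le2R,\ \zeta\le R^2\}\subset K(\nu,3R^2)$. At the design points, $\phi=-q_++\phi1_D$, where

$$D=H\cap\{|x-\nu|\le R\}\cap K(\nu,Cz_0;L^{-2}R^2),$$

and $0\le\phi\le a/4$ on $D$. By (6.2) and $R^2\Psi(R^2)\le Cz_0a$,

$$\sum_i\phi(X_i)e_i\ge ca^2N-CamN-CL^{-1}a^2N\ge\tfrac c2a^2N .$$

On the right side of (2.2), the convex function $q_+$ contributes at most $L^CaN^{1-\theta}$. Cut $D$ into convex slabs by the hyperplanes $1-x\cdot\nu=y$, where $y=2^jR^2\le Cz_0$ and $j\ge0$. By (2.1), the slab that ends at level $y$ has $\zeta\ge L^{-2}y$. Its volume is at most $CyR^{d-1}$. As in Case 2, $\phi$ is a difference of two convex functions there, now bounded by $CL^2\Psi(y)$. The slab thus contributes at most

$$L^C\,\Psi(y)(y/z_0)^{1-\theta}N^{1-\theta}.$$

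We check that $\Psi(y)(y/z_0)^{1-\theta}\le Ca$. If $a\ge z_0$, then $y\asymp z_0$ and this is clear. Otherwise $a\le y\le Cz_0$. The first two terms of $\Psi$ satisfy the bound because $\gamma\le1-\theta$. The third term, multiplied by $(y/z_0)^{1-\theta}$, decreases in $y$. At $y=a$ it is at most $CM^2N^{-\theta}(a/z_0)^{1-2\theta}\le Ca$, by (6.4) and $\theta\le1/2$.

There are at most $CL$ slabs. So $a^2N\le L^CaN^{1-\theta}$, and again $M\le L^C$. Together with (6.3), this proves the proposition. $\square$

Let $\zeta(x)=z\ge2z_1$. Applying the subgradient inequality on the ball of radius $(z\wedge r)/8$ around $x$ gives

$$|\nabla\hat f_n(x)-\nabla f_0(x)|\le L^C\psi(z)/(z\wedge r).$$

We can therefore fix $z^+=bL^C$ such that

$$\sup_{|x|\le1-z^+}|\nabla\hat f_n(x)-\nabla f_0(x)|\to0 . \tag{6.5}$$

### 6.2 Proof of self-penalization

Define the spherical mean and its secant slope,

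$$\bar f(z)=\int\hat f_n((1-z)\nu)\,d\sigma(\nu),\qquad S(z)=\frac{\bar f(z)-\bar f(2z)}z,\qquad 0<z\le\tfrac12 .$$

The spherical mean is an even convex function of the radius. Hence $\bar f$ is convex and nonincreasing, and $S$ is nonnegative and nonincreasing. Moreover,

$$S(z)\le\int\nu\cdot\nabla\hat f_n((1-z)\nu)\,d\sigma(\nu)\le S(z/2). \tag{6.6}$$

**Proposition 6.2** *Let $d\ge4$ and $\delta>0$. With high probability, for all $z\in[\eta n^\delta,z^+]$,*

$$S(z)-S(2z)\le CL^{-2}S(z/8)+n^{-\delta/(2d)}S(zL^{-C}).$$

The proof compares the bend of $\hat f_n$ along a radius with its local distance from affine functions. For $0<s\le h\le1/16$, put

$$A(\nu;h,s)=\min_{\ell\text{ affine}}\ \max_{K(\nu,2h;s/2)}|\hat f_n-\ell| .$$

**Lemma 6.2** *A convex function bounded by $1$ in absolute value on $K(\nu,2h;s/2)$ is $Ch/s$-Lipschitz on $K(\nu,h;s)$ for $\|\cdot\|_{\nu,h}$. Furthermore,*

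$$\int A(\nu;h,s)\,d\sigma(\nu)\le C(h/s)^d\,h\,S(s/8). \tag{6.7}$$

**Proof.** If $x\in K(\nu,h;s)$, then $|x'|\le\sqrt{2h}$. It follows that $x+\xi\in K(\nu,2h;s/2)$ whenever $\|\xi\|_{\nu,h}\le cs/h$. This bounds the subgradients and gives the first assertion.

Let $D=K(\nu,4h;s/4)$. Its barycenter is $\lambda\nu$, where $\lambda\ge1-4h$ does not depend on $\nu$. Let $\ell$ support $\hat f_n$ at $\lambda\nu$. By the observation just made, each point of $K(\nu,2h;s/2)$ is the center of a symmetric convex subset of $D$ of volume at least $c(s/h)^d|D|$. Since $\hat f_n-\ell$ is convex and nonnegative, Jensen's inequality gives

$$A(\nu;h,s)\le C(h/s)^d\Big\{\frac1{|D|}\int_D\hat f_n-\hat f_n(\lambda\nu)\Big\}.$$

On $D$ we have $|x|\le1-s/8$. The average over $\nu$ of the expression in braces is therefore at most $\bar f(s/8)-\bar f(4h)\le4hS(s/8)$. $\square$

**Proof of Proposition 6.2.** Fix $\nu$ and $z$. Put $\beta=L^{-2}$, $h=z/\beta^2$, $U=K(\nu,h)$ and $A_0=A(\nu;4z,z)$. With $x_k=(1-kz)\nu$, define

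$$T(\nu)=\hat f_n(x_1)-\tfrac32\hat f_n(x_2)+\tfrac12\hat f_n(x_4),\qquad\text{so that}\qquad\int T\,d\sigma=z\{S(z)-S(2z)\}.$$

**A. A bend leaves room to lower the estimator.** Let $x\in K(\nu,\beta^2z)$ and $X_i\notin U$, and put $y=1-X_i\cdot\nu>h$. For $k=1,2,4$, let $p_k$ be the point of the segment $[x,X_i]$ with $1-p_k\cdot\nu=kz$. Then

$$|p_k-x_k|=|p_k'|\le\beta\sqrt{2z}+\frac{4z}y\sqrt{2y}\le8\beta\sqrt z .$$

So all the $p_k$ and $x_k$ lie in $K(\nu,4z;z)$. The coefficients $(1,-\frac32,\frac12)$ annihilate affine functions on both triples. By Lemma 6.2, replacing $x_k$ by $p_k$ changes $T$ by at most $C\beta A_0$.

The function $\hat f_n-\ell_i$ is convex, nonnegative and zero at $X_i$. Its values at the $p_k$ thus lie between $0$ and its value at $x$. Consequently

$$(\hat f_n-\ell_i)(x)\ge t:=\tfrac23\big(T(\nu)-C\beta A_0\big).$$

Assume that $t>0$, and define $\phi_U$ by (3.1) with this $t$. We have shown that $\phi_U=t$ on $K(\nu,\beta^2z)$.

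**B. The gain from the spikes.** Let $\tau\le1/2$ be a negative power of $L$, to be chosen below. Put

$$R=\sqrt{2h},\qquad\rho=\beta\sqrt z/2,\qquad s=\tau c_0\rho^2,\qquad q=\frac t{c_0\rho^2}\,(s\chi_R-\zeta)-t\chi_\rho .$$

For a small constant $c_0$, the function $q$ is convex. Define $\phi$ by (3.2).

We have $\chi_R=1$ on $U$, so $-q\le t\chi_\rho$ on $U\cap\{\zeta\le s\}$. By (2.1), the points of this set with $\chi_\rho>0$ lie in $K(\nu,\beta^2z)$, where $\phi_U=t$. Therefore

$$\phi=-q\quad\text{on }U\cap\{\zeta\le s\}. \tag{6.8}$$

In particular $\phi\ge t/2$ on $\{|x-\nu|\le\rho,\ \zeta\le s\}$. The positive part of $\phi$ is at most $t$ and vanishes at the design points outside $U$. The negative part $q_+$ is at most $\tau t$ and vanishes outside $\{|x-\nu|\le2R,\ \zeta\le s\}\subset K(\nu,5h)$.

Since $z\ge\eta n^\delta$, we have $s\ge2\eta$ and $\rho\ge L^3\sqrt\eta$. Propositions 2.1 and 6.1, together with (6.2), yield

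$$\sum_i\phi(X_i)e_i\ge t\Big\{c\,n\eta\rho^{d-1}-L^Cr^2nh^{(d+1)/2}-\tau L^CnR^{d-1}z\psi(z)\Big\},$$

with constants that do not depend on $\tau$.

Recall that $z\le bL^C$ and $b^2=\eta$. The ratio of the second term to the first is at most $L^Cr^2z/\eta\le L^Cr^2/b$, which tends to $0$. Since $z\psi(z)\le z^+\psi(z^+)\le L^C\eta$, the ratio of the third term to the first is at most $\tau L^{C_2}$. We now fix $\tau=L^{-C_2-1}$ and obtain

$$\sum_i\phi(X_i)e_i\ge L^{-C}\,t\,N\eta/z,\qquad N:=nz^{(d+1)/2}=(z/\eta)^{(d+1)/2}. \tag{6.9}$$

**C. The noise.** Put $D=K(\nu,h;s)$ and $A_1=A(\nu;h,s)$. By (6.8), at every design point,

$$\phi=-q_+1_{K(\nu,5h)}+(q_+-q)1_U+(q+\phi)1_D .$$

On $K(\nu,5h)$, the convex functions $q$ and $q_+$ are bounded by $L^Ct$ and are $L^Ct$-Lipschitz for $\|\cdot\|_{\nu,h}$. Indeed, on this cap $|\nabla\zeta\cdot\xi|\le Ch\|\xi\|_{\nu,h}$, while $|\xi|\le\sqrt h\,\|\xi\|_{\nu,h}$ and $h/\rho^2\le L^C$.

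Let $\ell$ attain the minimum that defines $A_1$. Then $\phi$ is the difference of the convex functions $\hat f_n-\ell$ and $\hat f_n-\phi-\ell$. Since $|\phi|\le t$, both are bounded by $A_1+t$ on $K(\nu,2h;s/2)$. By Lemma 6.2, both are $L^C(A_1+t)$-Lipschitz on $D$. Applying Lemma 6.1(b) to each term gives

$$\sum_i\phi(X_i)\epsilon_i\le L^C(A_1+t)N^{1-2/d}. \tag{6.10}$$

**D. Comparison.** By (2.2), (6.9) and (6.10),

$$t\le L^C(\eta/z)^{1/d}(A_1+t)\le L^Cn^{-\delta/d}(A_1+t).$$

The term $t$ on the right can be absorbed. Hence

$$T(\nu)\le C\beta A_0+L^Cn^{-\delta/d}A_1,$$

and this also holds if $t\le0$. Integrating over $\nu$ and using (6.7) proves the proposition. $\square$

### 6.3 Completion of the proof

The convergence statements in parts 2 and 3 are contained in (6.5).

**A. Convergence for $d\ge4$.** Let $\alpha<2/(d+1)$. Choose $\delta>0$ so small that $2\eta n^{2\delta}\le n^{-\alpha}\wedge b$, and put $z^-=\eta n^\delta$. By (6.5),

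$$S(z^+)\to s_0:=\int\nu\cdot\nabla f_0(\nu)\,d\sigma(\nu).$$

Sum Proposition 6.2 over the scales $z,2z,4z,\dots$ up to $z^+$. There are at most $CL$ of them. By monotonicity of $S$, for $z^-\le z\le z^+$,

$$S(z)\le S(z^+)+CL^{-1}S(z/8)+CLn^{-\delta/(2d)}S(zL^{-C_3}). \tag{6.11}$$

Put $k=3/\delta$ and $W(z)=1+n^2(z^-/z)^k$. Let $\Lambda$ be the supremum of $S/W$ over $[z^-L^{-C_3},z^+]$. On this interval $S\le n$, by Proposition 6.1. So $S/W\le1/n$ at the points $z\le z^-$. At the other points we use (6.11) and $W(z/u)\le u^kW(z)$ for $u\ge1$. This gives

$$\Lambda\le n^{-1}+S(z^+)+\Lambda\big(C8^kL^{-1}+CL^{1+kC_3}n^{-\delta/(2d)}\big).$$

Hence $\Lambda\le s_0+o(1)$. Since $W(z)\le1+1/n$ for $z\ge z^-n^\delta$, we conclude that

$$S(z)\le s_0+o(1)\quad\text{uniformly in }z\ge n^{-\alpha}/2 . \tag{6.12}$$

It remains to pass from the mean radial slope to the full gradient. By (6.5) we may assume that $n^{-\alpha}\le z\le z^+$. Put $x=(1-z)\nu$ and $\Delta(\nu)=\nabla\hat f_n(x)-\nabla f_0(\nu)$. For a unit vector $\xi$, let $y=(1-2r)\nu+r\xi$. By (6.5), $\nabla\hat f_n(y)=\nabla f_0(\nu)+o(1)$, uniformly in $\nu$ and $\xi$. Monotonicity of subgradients gives $\Delta(\nu)\cdot(y-x)\le o(r)$. Maximizing over $\xi$ yields

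$$|\Delta(\nu)|\le(2-z/r)\,\Delta(\nu)\cdot\nu+o(1).$$

By (6.6) and (6.12), $\int\Delta(\nu)\cdot\nu\,d\sigma\le S(z/2)-s_0\le o(1)$. Since $z/r\to0$, it follows that $E_n(z)\to0$ uniformly.

**B. Divergence.** Let $h\ge2z_1$ and $s\le h$. Suppose that for every $\nu$ there is a point $x\in K(\nu,h;s)$ with $e(x)\ge a$. Suppose also that $6L^C\psi(h/2)\le a$, with the constant of Proposition 6.1. Let $y=(1-h)\nu$ and $p=(x+y)/2$, so that $\zeta(p)\ge h/2$. By convexity of $f_0$ and Proposition 6.1,

$$4A(\nu;h,s)\ge\hat f_n(x)+\hat f_n(y)-2\hat f_n(p)\ge e(x)+e(y)-2e(p)\ge a/2 .$$

Then (6.7) gives

$$S(s/8)\ge c\,(s/h)^d\,a/h . \tag{6.13}$$

By (6.6), $E_n(z)\ge S(s/8)-C$ for all $z\le s/8$.

Let $d\ge3$. Proposition 2.1 allows the choice $a=c$, $s=\eta$, and $h=\eta L^C$ with $C$ large. Hence

$$S(\eta/8)\ge L^{-C}/\eta, \tag{6.14}$$

and $E_n(n^{-\alpha})\to\infty$ for $\alpha>2/(d+1)$.

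Let $d=2$ and $\alpha>2/7$. Choose $2/7<\alpha'<\alpha\wedge(2/3)$, and put $h_0=n^{-\alpha'}$ and $N=nh_0^{3/2}$. Take a maximal $4\sqrt{h_0}$-separated set $\{\nu_j\}$ on the circle, and let $g_j(x)=(x\cdot\nu_j-1+h_0)_+/h_0$. These functions have disjoint supports in $B$.

Condition only on a design that satisfies the counting bound of Lemma 6.1(a). The sums $\sum_ig_j(X_i)\epsilon_i$ are then independent and have variances of order $N$. By the Berry–Esseen theorem, each exceeds $c\sqrt N$ with probability at least $1/4$. So, with high probability, this happens for at least one of any $\lceil L^2\rceil$ consecutive indices $j$. For such an index, (2.2) with $\phi=-g_j$ gives

$$\sum_ig_j(X_i)e_i\ge c\sqrt N .$$

For $z\le b$ we have $\psi(z)\le3(nz^{3/2})^{-1/2}$. By (6.2), the points with $\zeta(X_i)\le\tau h_0$ contribute at most $L^C\tau^{1/4}\sqrt N$ to the last sum. This is negligible when $\tau$ is a suitable negative power of $L$. There are at most $CN$ other design points in the cap $K(\nu_j,h_0)$, so one of them has $e_i\ge cN^{-1/2}$.

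We can thus apply (6.13) with $a=cN^{-1/2}$, $s=\tau h_0$, and $h=h_0L^C$ with $C$ large. It gives

$$S(s/8)\ge L^{-C}n^{7\alpha'/4-1/2}\to\infty .$$

Since $n^{-\alpha}\le s/8$, the theorem is proved. $\square$

**Proof of Corollary 4.1.** Let $\bar e(z)$ be the mean of $e$ over the sphere of radius $1-z$. By Proposition 6.1,

$$\bar e(z)\le V_n(z)\le\bar e(z)+L^Cr^2,$$

and $\bar e(z)\le L^Cb$ for $z\ge z^+$. If $\alpha<2/(d+1)$ and $z=n^{-\alpha}\le z^+$, then (6.12) gives

$$\bar e(z)\le\bar e(z^+)+z^+\{S(z/2)+C\}\le L^Cb .$$

If $\alpha>2/(d+1)$, then (6.14) gives $\bar f(n^{-\alpha})\ge\bar f(\eta/8)\ge\bar f(\eta/4)+L^{-C}$. Hence $\bar e(n^{-\alpha})\ge L^{-C}-L^Cr^2-C\eta$, and the last two terms are negligible. $\square$
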